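\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}

\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\di}{\mathrm{i}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[RCAR processes under arbitrary serial dependence]
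{Random coefficient autoregressions of any order under arbitrary serial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an RCAR$(p)$ process whose coefficients form an unknown stationary ergodic sequence and whose noise has an unknown density. For every $p$, we estimate the mean and the covariance matrix of the coefficients in a strongly consistent way, whatever their serial dependence. For $p \geq 2$, no method based on the distribution of a fixed number of consecutive observations can do this. With Gaussian noise and $p \geq 2$, the average of an arbitrary stable sequence of coefficients can be estimated at a polynomial rate, but the exponent is necessarily smaller than $1/2$. Finally, for Gaussian coefficients, we determine exactly which serial correlations can be recovered: the invisible ones form a space of dimension $\binom{p}{3}$.
\end{abstract}

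\maketitle

\section{Introduction and Motivations}
\label{SecIntro}

This paper deals with the estimation of $\theta = \dE[A_0]$ in the random coefficient autoregression of order $p$,
\begin{equation}
\label{RCAR}
X_t = \sum_{k=1}^{p} A_{k,t}\, X_{t-k} + \veps_t, \qquad t \in \dZ,
\end{equation}
where the vectors $A_t = (A_{1,t}, \ldots, A_{p,t})^T$ are unobserved and independent of the noise. The classical theory of \citet{NQ82} takes them independent over time. \citet{PS21} showed that least squares lose their consistency when the coefficients are merely MA(1). They asked whether $\theta$ and the covariances of the coefficients can be consistently estimated for general $p$, possibly by quasi-likelihood or in two stages. They also called for tests of serial correlation, and singled out coefficients with infinite memory as a harder case. A corrected estimator and a test are given in \citet{PS18} for $p=1$ and MA(1) coefficients.

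The probabilistic properties of \eqref{RCAR} with dependent coefficients have long been studied, see \citet{Br86}, \citet{Tj86}, \citet{Po86}, \citet{Ko95} and, recently, \citet{KPMC26}. The estimation results that we know of, however, prescribe the dynamics of $(A_t)$, for instance a finite Markov chain in \citet{BBR26}. For deterministic coefficients, they require some regularity in time, as in \citet{MPR05} and \citet{Mi23}. Without such a structure, it is not even clear that the distribution of $(X_t)$ determines $\theta$, because the regressors are built from past coefficients and hence depend on the current ones. In short panels, a similar feedback destroys the identification of the mean coefficient \citep{Ch22, Lee25}, unless exogenous covariates are available \citep{TY26}. When $p=1$, the ratio $X_t/X_{t-1}$ is a noisy measurement of $A_t$, and one can average trimmed ratios in the manner of \citet{GP12}. When $p \geq 2$, each observation brings $p$ new unknowns and there is no such ratio.

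We show that $\theta$ can nevertheless be estimated, for every $p$ and with no model for the dependence. The idea is to use \emph{quiet spells}, that is, stretches of time during which the process stays close to zero. During such a spell the coefficients are multiplied by small numbers, so the probability that it goes on hardly depends on them. Selecting a spell therefore biases the coefficients only through the way it began. This bias is a bounded weight, and the ergodic theorem removes it along the spell. Conditioning on one small observation was used by \citet{ASS17} to recover the noise of a first-order process with independent coefficients, and \citet{GP12} exploit nearly singular designs in static panels. What is new here is the use of a long spell to break the dependence between coefficients and regressors.

Section \ref{SecRes} contains this result, followed by three others which describe its limits: the window has to grow with the sample, the parametric rate is out of reach, and from $p=3$ onwards some serial correlations leave no trace in the data. Section \ref{SecAppli} gives an example and some open questions. The proofs are in Section \ref{SecPro}, and three computational lemmas are in the Appendix.

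\section{Estimation under serial dependence in the coefficients}
\label{SecRes}

Let $\Phi_t^T = (X_t, \ldots, X_{t-p+1})$, so that $X_t = A_t^T \Phi_{t-1} + \veps_t$, and let $\mathbf{A}_t$ be the companion matrix with first row $A_t^T$. We call \emph{model} any pair of independent sequences $(A_t)$ and $(\veps_t)$ satisfying the following hypotheses.
\begin{itemize}
\item[(H1)] The sequence $(A_t)$ is strictly stationary and ergodic, $\dE \Vert A_0 \Vert^2 < +\infty$, and the top Lyapunov exponent $\inf_n n^{-1}\, \dE[\ln \Vert \mathbf{A}_n \cdots \mathbf{A}_1 \Vert]$ is negative.
\item[(H2)] The sequence $(\veps_t)$ is i.i.d., centered, with finite variance. It has a bounded density $f$ such that $f(0) > 0$ and $\vert f(x) - f(0) \vert \leq C \vert x \vert^{\gamma}$ for some $C$ and some $0 < \gamma \leq 1$.
\end{itemize}
None of these quantities is known to the statistician. There is no mixing condition, and $X_t$ may have infinite variance. By Thm.~1.1 of \citet{BP92}, the unique stationary solution of \eqref{RCAR} is the a.s. convergent series
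\begin{equation}
\label{Causal}
\Phi_t = \sum_{k=0}^{\infty} \mathbf{A}_t \cdots \mathbf{A}_{t-k+1}\, e_1\, \veps_{t-k},
\end{equation}
where $e_1$ is the first basis vector. It is ergodic, as a function of $(A_t, \veps_t)$. We also consider the process \emph{started from rest}, defined by $X_t^0 = 0$ for $t \leq 0$ and by \eqref{RCAR} for $t \geq 1$. Its initial state says nothing about the coefficients. Although it is never observed, its distribution can be read from the stationary process.

\begin{thm}
\label{ThmId}
Two models give the same distribution to $(X_t)$ if and only if they give the same distribution to $(X_t^0)$. In that case they have the same noise distribution. If the characteristic function of the noise is not compactly supported, they also give the same distribution to $A_0$.
\end{thm}

We turn to estimation from $X_{1-p}, \ldots, X_n$. A quiet spell of length $\ell$ after time $s$ is the event
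\begin{equation*}
Q_{s,\ell}(h) = \{ \vert X_{s+1} \vert \leq h, \ldots, \vert X_{s+\ell} \vert \leq h \}.
\end{equation*}
For $d \in \{1,2\}$, let $z_d(\phi)$ be the vector of the monomials of degree $d$ in $\phi \in \dR^p$, and define $B_{d,t}$ by $(A_t^T \phi)^d = B_{d,t}^T\, z_d(\phi)$. Thus $z_1(\phi) = \phi$ and $B_{1,t} = A_t$, while $B_{2,t}$ lists the $A_{i,t}^2$ and the $2 A_{i,t} A_{j,t}$ for $i<j$. Set
\begin{equation*}
N = \lfloor (\ln n)^{1/4} \rfloor, \qquad h = \de^{-N^2}, \qquad m = n-2N.
\end{equation*}
Regress $X_{s+\ell+1}^d$ on an intercept and $z_d(\Phi_{s+\ell})$ by least squares, keeping only the $s \in \{0, \ldots, m-1\}$ for which $Q_{s,\ell}(h)$ occurs. Let $\wh{B}_{d,n}(\ell)$ be the vector of slopes, taken as zero if the design is singular, and let
\begin{equation}
\label{Est}
\wh{B}_{d,n} = \frac{1}{N} \sum_{\ell=N+1}^{2N} \wh{B}_{d,n}(\ell).
\end{equation}
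Our main result is the following.

\begin{thm}
\label{ThmCvg}
For every $p$ and every model, $\wh{B}_{1,n} \to \theta$ a.s. If moreover $A_0$ and $\veps_0$ have finite fourth moments, then $\wh{B}_{2,n} \to \dE[B_{2,0}]$ a.s., which gives a strongly consistent estimator of the covariance matrix of $A_0$.
\end{thm}

The windows used in \eqref{Est} grow with $n$. This cannot be avoided.

\begin{thm}
\label{ThmWin}
Let $p \geq 2$ and $\veps_0 \sim \cN(0,1)$. There is a model with bounded i.i.d. coefficients having the following property. For every $k$, some model with bounded and finitely dependent coefficients has the same noise and the same distribution of $(X_1, \ldots, X_k)$, but a different $\theta$.
\end{thm}

Hence an estimator whose limit is a function of the distribution of $(X_1, \ldots, X_k)$, for a fixed $k$, is inconsistent in one of the two models. This covers ordinary and weighted least squares, the usual quasi-likelihood, the methods using finitely many moments, and their two-stage combinations.

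Ergodicity alone gives no rate of convergence, even for the unobserved mean of $A_1, \ldots, A_n$. To measure the cost of not observing the coefficients, we condition on them and take this mean as the target. For $\lambda > 1$, let $\cC_n(\lambda)$ be the set of distributions of centered Gaussian vectors $(X_{1-p}, \ldots, X_n)$ such that
\begin{itemize}
\item the eigenvalues of the covariance matrix lie in $[\lambda^{-1}, \lambda]$,
\item for some $\sigma > 0$ and some $a_1, \ldots, a_n \in \dR^p$, each $X_t - a_t^T \Phi_{t-1}$ is $\cN(0, \sigma^2)$ and independent of the earlier observations.
\end{itemize}
The first condition expresses uniform stability. Apart from it, the sequence $(a_t)$ is arbitrary. Write $\bar{a}_n = (a_1 + \ldots + a_n)/n$.

\begin{thm}
\label{ThmRat}
For every $p \geq 2$ and $\lambda > 1$, there are $0 < \beta_1 \leq \beta_2 < 1/2$ such that, for all large $n$,
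\begin{equation*}
n^{-\beta_2} \leq \inf_{\wh{a}_n}\, \sup_{\cC_n(\lambda)} \dE \Vert \wh{a}_n - \bar{a}_n \Vert \leq n^{-\beta_1},
\end{equation*}
where the infimum is over all estimators. The lower bound holds even if $\sigma=1$ is known.
\end{thm}

\begin{rem}
Suppose that the noise is Gaussian and that $\Vert A_0 \Vert_1 \leq r < 1$ a.s. The map $(X_t) \mapsto (\veps_t)$ is then a band matrix with bounded entries, and the entries of its inverse are at most $r^{\vert t-s \vert/p}$. Both are bounded on $\ell^2(\dZ)$, so the conditional distribution of the sample given $(A_t)$ is in some fixed $\cC_n(\lambda)$. Thus $\theta$ is estimated as well as if the coefficients were observed, up to an additional error $n^{-\beta_1}$.
\end{rem}

The last question is the serial correlation itself. Let $\Gamma(k) = \Cov(A_{t+k}, A_t)$.

\begin{thm}
\label{ThmCor}
Consider two models whose coefficients are Gaussian processes with nonsingular finite-dimensional covariance matrices, and let $\Delta(k)$ be the difference of their autocovariances at lag $k$. They give the same distribution to $(X_t)$ if and only if they have the same noise distribution, the same $\theta$, and
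\begin{itemize}
\item[(i)] $\Delta(k) = 0$ for $k=0$ and for $k \geq p$,
\item[(ii)] for $0 < k < p$, the lower left $(p-k) \times (p-k)$ block of $\Delta(k)$ is skew-symmetric, and the other entries are zero.
\end{itemize}
\end{thm}

These conditions define a space of dimension $\sum_{k=1}^{p-1} \binom{p-k}{2} = \binom{p}{3}$. In this Gaussian class, the whole distribution of $(A_t)$ is therefore identified when $p \leq 2$. For any $p$, it is also identified among the models whose $p$ coefficient sequences are mutually independent, since a diagonal matrix satisfying (ii) is zero.

\section{Illustration and Perspectives}
\label{SecAppli}

Take $p=3$, let the $\eta_{k,t}$ be independent $\cN(0,\tau)$ variables and, for $\vert \alpha \vert \leq 1$, set
\begin{equation*}
A_{1,t} = \theta_1 + \eta_{1,t}, \qquad A_{2,t} = \theta_2 + \eta_{2,t} + \alpha\, \eta_{2,t-1}, \qquad A_{3,t} = \theta_3 + \eta_{3,t} - \alpha\, \eta_{1,t-1}.
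\end{equation*}
Compare this with i.i.d. Gaussian coefficients having the same mean and the same $\Gamma(0)$. Both sequences satisfy (H1) if $\theta$ is a stable AR(3) parameter and $\tau$ is small, since then $\dE \Vert \mathbf{A}_0 \Vert < 1$ in a suitable operator norm. The only nonzero entries of $\Delta$ are $\Delta_{22}(1) = \alpha \tau$ and $\Delta_{31}(1) = -\alpha \tau$. By Theorem \ref{ThmCor}, the two observed processes have exactly the same distribution, for any noise satisfying (H2). Yet $(A_{2,t})$ has autocorrelation $\alpha/(1+\alpha^2)$, which can reach $1/2$. Against this alternative, the power of any test of serial independence of the coefficients is at most its level, at every sample size. The same holds for $p>3$, after appending small independent Gaussian coefficients.

The questions of \citet{PS21} thus receive different answers. The mean and the covariance matrix of the coefficients can be estimated under any memory, finite or not. A test of serial correlation, on the other hand, must restrict its alternatives as soon as $p \geq 3$.

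Several points remain open. Long quiet spells are rare, so \eqref{Est} settles what can be estimated but is not meant for samples of moderate size. Our exponents $\beta_1$ and $\beta_2$ do not match, and we have no rate for non-Gaussian noise. We also do not know whether $\theta$ is identified when $f$ vanishes near the origin.

\section{Technical proofs}
\label{SecPro}

The letters $c$ and $C$ denote positive constants which may change from line to line. Notation introduced in a subsection is local to it, except that of Section \ref{SecQuiet}.

\subsection{Quiet spells}
\label{SecQuiet}

Let $\cG_s$ be generated by the \emph{whole} sequence $(A_t)$ and by $(\veps_t)_{t \leq s}$. Set
\begin{equation*}
\kappa = 2 h f(0), \qquad b = \frac{\sup f}{f(0)}, \qquad w_s(h) = \kappa^{-p}\, \dP(Q_{s,p}(h) \mid \cG_s).
\end{equation*}

\begin{lem}
\label{LemQuiet}
There are $h_0 > 0$ and a stationary ergodic sequence of events $E_s$, of positive probability, such that
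\begin{equation}
\label{Weight}
2^{-p}\, \ind_{E_s} \leq w_s(h) \leq b^p \qquad \text{for all } 0 < h \leq h_0.
\end{equation}
Moreover, let $g$ be a measurable function on $[-1,1]^p$ with $\vert g \vert \leq 1$ and with average $\bar{g}$. For $\ell \geq 2p$,
\begin{equation}
\label{Quiet}
\big\vert \kappa^{-\ell}\, \dE[ g(\Phi_{s+\ell}/h)\, \ind_{Q_{s,\ell}(h)} \mid \cG_s] - w_s(h)\, \bar{g} \big\vert \leq \rho_{s,\ell} := C\, b^{\ell} h^{\gamma} \sum_{j=p+1}^{\ell} (1 + \Vert A_{s+j} \Vert_1).
\end{equation}
\end{lem}

\begin{proof}
Given $\cG_s$, the density of $(X_{s+1}, \ldots, X_{s+\ell})$ is $\prod_{j=1}^{\ell} f(x_j - A_{s+j}^T \phi_{j-1})$, where $\phi_j^T = (x_j, \ldots, x_{j-p+1})$ and $\phi_0 = \Phi_s$. This gives the upper bound in \eqref{Weight}.

Choose $K$ such that $\max_{1 \leq j \leq p} \Vert A_j \Vert_1 \leq K$ with positive probability, and then $h_0$ such that $f \geq f(0)/2$ on $[-h_0(1+K), h_0(1+K)]$. The lower bound holds with
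\begin{equation*}
E_s = \big\{ \Vert \Phi_s \Vert_{\infty} \leq h_0, ~ \max_{1 \leq j \leq p} \Vert A_{s+j} \Vert_1 \leq K \big\}.
\end{equation*}
Given $(A_t)$, the series \eqref{Causal} converges and has independent terms. A remote tail is smaller than $h_0/2$ with positive probability. Each of the finitely many other terms is arbitrarily small with positive probability, because $f>0$ near $0$. Hence $\dP(\Vert \Phi_s \Vert_{\infty} \leq h_0 \mid (A_t)) > 0$ a.s., and $\dP(E_s) > 0$.

For $j > p$ and $x \in [-h,h]^{\ell}$, the argument of the $j$-th factor is at most $h(1 + \Vert A_{s+j} \Vert_1)$ in absolute value. The ratio $q_j$ of this factor to $f(0)$ thus satisfies $0 \leq q_j \leq b$ and $\vert q_j - 1 \vert \leq C h^{\gamma} (1 + \Vert A_{s+j} \Vert_1)$. If all these ratios are replaced by $1$, the normalized conditional expectation in \eqref{Quiet} becomes exactly $w_s(h)\, \bar{g}$, since $g$ only involves coordinates with index $j>p$. The bound $\vert \prod_{j>p} q_j - 1 \vert \leq b^{\ell-p} \sum_{j>p} \vert q_j - 1 \vert$ ends the proof.
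\end{proof}

\subsection{Proof of Theorem \ref{ThmId}}

The process started from rest at time $-k$ is a truncation of \eqref{Causal}, and converges a.s. to $(X_t)$ as $k \to \infty$. So the distribution of $(X_t^0)$ determines that of $(X_t)$.

Conversely, let $F$ be bounded and continuous on $\dR^k$. Let $\Psi_{\ell}(\phi)$ be the expectation, given $(A_t)$, of $F(X_{\ell+1}, \ldots, X_{\ell+k})$ when the recursion is started from $\Phi_{\ell} = \phi$. It is bounded and continuous in $\phi$. Since $\dP(Q_{0,\ell}(h) \mid (A_t)) \leq (b \kappa)^{\ell}$, replacing $\Psi_{\ell}(\Phi_{\ell})$ by $\Psi_{\ell}(0)$ in $\dE[\Psi_{\ell}(\Phi_{\ell})\, \ind_{Q_{0,\ell}(h)}]$ costs $o(\kappa^{\ell})$ as $h \to 0$. Lemma \ref{LemQuiet} with $g=1$ then gives, for each fixed $\ell \geq 2p$,
\begin{equation*}
\dE[F(X_{\ell+1}, \ldots, X_{\ell+k}) \mid Q_{0,\ell}(h)] = \frac{\dE[w_0(h)\, \Psi_{\ell}(0)]}{\dE[w_0(h)]} + o(1).
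\end{equation*}
The sequence $(\Psi_{\ell}(0))$ is stationary and ergodic, with mean $\mu = \dE[F(X_1^0, \ldots, X_k^0)]$. By \eqref{Weight}, the ratio $w_0(h)/\dE[w_0(h)]$ is bounded uniformly in $h \leq h_0$. Therefore
\begin{equation*}
\limsup_{h \to 0} \bigg\vert \frac{1}{N} \sum_{\ell=N+1}^{2N} \dE[F(X_{\ell+1}, \ldots, X_{\ell+k}) \mid Q_{0,\ell}(h)] - \mu \bigg\vert \leq C\, \dE \bigg\vert \frac{1}{N} \sum_{\ell=1}^{N} \Psi_{\ell}(0) - \mu \bigg\vert,
\end{equation*}
which tends to $0$ as $N \to \infty$. So $\mu$ is determined by the distribution of $(X_t)$, and the equivalence is proved. The noise is identified because $X_1^0 = \veps_1$.

Let $\wh{f}$ and $\chi$ be the characteristic functions of $\veps_0$ and $A_0$. Let $L(\phi)$ be the density of $\Phi_p^0$ given $(A_t)$. It is a product of $p$ values of $f$, and $\dE \vert L(\phi) - f(0)^p \vert \to 0$ as $\phi \to 0$. The measure $\dE[\de^{\di u X_{p+1}^0};\, \Phi_p^0 \in \mathrm{d}\phi]$ has density
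\begin{equation*}
\wh{f}(u)\, \dE[\de^{\di u A_{p+1}^T \phi} L(\phi)] = \wh{f}(u)\, \big( f(0)^p \chi(u \phi) + o(1) \big)
\end{equation*}
as $\phi \to 0$, uniformly in $u$. The left-hand side is continuous in $u$. So it is the same in the two models for all $u$, once $\phi$ is outside a fixed null set. Given $\xi \in \dR^p$, choose $u_j \to \infty$ with $\wh{f}(u_j) \neq 0$, and $\phi_j$ outside this null set with $u_j \phi_j \to \xi$. In the limit, the two models have the same $\chi(\xi)$. \qed

\subsection{Proof of Theorem \ref{ThmCvg}}

Fix $d$ and drop it from the notation. With $t = s+\ell+1$ and $Z^T = (1, z(\Phi_{t-1}/h)^T)$, set
\begin{equation*}
U_{s,\ell} = \kappa^{-\ell}\, Z Z^T\, \ind_{Q_{s,\ell}(h)}, \qquad V_{s,\ell} = \kappa^{-\ell}\, h^{-d}\, (X_t^d - \dE[\veps_0^d])\, Z\, \ind_{Q_{s,\ell}(h)}.
\end{equation*}
Then $\wh{B}_n(\ell)$ is the vector $(\sum_{s<m} U_{s,\ell})^{-1} \sum_{s<m} V_{s,\ell}$ without its first coordinate. The noise being centered, $\dE[X_t^d \mid \cG_{t-1}] = \dE[\veps_0^d] + B_t^T z(\Phi_{t-1})$. Hence $\dE[V_{s,\ell} \mid \cG_s] = \dE[U_{s,\ell} \mid \cG_s]\, \wt{B}_t$, where $\wt{B}_t^T = (0, B_t^T)$. Let $G$ be the Gram matrix of the functions $(1, z(\phi)^T)$ for the uniform distribution on $[-1,1]^p$, which is invertible. By \eqref{Quiet},
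\begin{equation*}
\Vert \dE[U_{s,\ell} \mid \cG_s] - w_s(h)\, G \Vert + \Vert \dE[V_{s,\ell} \mid \cG_s] - w_s(h)\, G \wt{B}_t \Vert \leq C \rho_{s,\ell}\, (1 + \Vert B_t \Vert).
\end{equation*}
We control two errors for fixed $N$ and $N < \ell \leq 2N$, simultaneously for all the sample sizes $n$ leading to this $N$. For large $N$, these satisfy $m \geq m_N := \lfloor \de^{N^4}/2 \rfloor$.

First, $\rho_{s,\ell}\, (1 + \Vert B_{s+\ell+1} \Vert)$ is stationary in $s$. Its mean is at most $C N b^{2N} \de^{-\gamma N^2}$, by the Cauchy--Schwarz inequality. The maximal ergodic inequality gives
\begin{equation*}
\dP \bigg( \sup_{m \geq 1} \frac{1}{m} \sum_{s<m} \rho_{s,\ell}\, (1 + \Vert B_{s+\ell+1} \Vert) > \frac{1}{N} \bigg) \leq C N^2\, b^{2N} \de^{-\gamma N^2}.
\end{equation*}

Second, let $Y_s$ be an entry of $U_{s,\ell}$ or $V_{s,\ell}$. It is $\cG_{s+\ell+1}$-measurable, with $L^2$ norm at most $\de^{C N^3}$. Write $Y_s - \dE[Y_s \mid \cG_s]$ as the sum over $1 \leq j \leq \ell+1$ of $\dE[Y_s \mid \cG_{s+j}] - \dE[Y_s \mid \cG_{s+j-1}]$. For each $j$, these are martingale differences in $s$. Doob's inequality on the ranges $2^i m_N \leq m < 2^{i+1} m_N$ gives
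\begin{equation*}
\bigg\Vert \sup_{m \geq m_N} \frac{1}{m} \Big\vert \sum_{s<m} (Y_s - \dE[Y_s \mid \cG_s]) \Big\vert \bigg\Vert_{L^2} \leq \frac{C N \de^{C N^3}}{\sqrt{m_N}}.
\end{equation*}

Both bounds are summable over $\ell$ and $N$. With $\bar{w} = m^{-1} \sum_{s<m} w_s(h)$, we deduce that a.s., uniformly in $N < \ell \leq 2N$,
\begin{equation*}
\frac{1}{m} \sum_{s<m} U_{s,\ell} = \bar{w}\, G + o(1), \qquad \frac{1}{m} \sum_{s<m} V_{s,\ell} = \frac{G}{m} \sum_{s<m} w_s(h)\, \wt{B}_{s+\ell+1} + o(1).
\end{equation*}
By \eqref{Weight} and the ergodic theorem, $\liminf \bar{w} > 0$ a.s. The second main term is at most $C m^{-1} \sum_{t=1}^n \Vert B_t \Vert$ in norm, hence bounded. We may thus invert, and then average over $\ell$. With $\xi_t = B_t - \dE[B_0]$, this yields
\begin{equation*}
\Vert \wh{B}_n - \dE[B_0] \Vert \leq \frac{b^p}{\bar{w}} \cdot \frac{1}{m} \sum_{s<m} \bigg\Vert \frac{1}{N} \sum_{\ell=N+1}^{2N} \xi_{s+\ell+1} \bigg\Vert + o(1) \qquad \text{a.s.}
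\end{equation*}
Fix $q$, and cut the inner sum into groups of $q$ consecutive terms and fewer than $q$ remaining terms. The average over $s$ is then at most
\begin{equation*}
\frac{1}{m} \sum_{t=1}^{n} \bigg( \Big\Vert \frac{1}{q} \sum_{i=0}^{q-1} \xi_{t+i} \Big\Vert + \frac{q}{N}\, \Vert \xi_t \Vert \bigg).
\end{equation*}
This converges a.s. to $\dE \Vert q^{-1} \sum_{i=0}^{q-1} \xi_i \Vert$, which tends to $0$ as $q \to \infty$ by the ergodic theorem in $L^1$. \qed

\subsection{Proof of Theorem \ref{ThmWin}}

We take $p=2$, any further coefficient being set to zero. Let $J = (0, 1/3)$. In the i.i.d. model, each time receives a type, uniform on $\{0,1,2\}$. For type $0$, $A_t = 0$. For type $1$, $A_t$ is uniform on $J \times \{0\}$. For type $2$, $A_t$ is uniform on $J^2$.

Fix $m \geq k$, and consider an occurrence of the word $0\, 1^{m+1}\, 2\, 0\, 0$ in the sequence of types. Number its times $-1, \ldots, m+3$, and call $\{-1, \ldots, m+1\}$ its segment. Distinct segments are disjoint. Because of the zero coefficients, the observations in a segment only depend on the coefficients and the noise in this segment, and the observations outside do not depend on those.

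In a segment, the pair formed by $a = (A_{1,0}, \ldots, A_{1,m})$ and $v = A_{m+1}$ is uniform on $J^{m+1} \times J^2$. The second model is obtained by adding to this uniform density, independently in each segment, the term
\begin{equation*}
\eta\, \big( u_1(a)\, \partial_1 \chi(v) + u_2(a)\, \partial_2 \chi(v) \big).
\end{equation*}
Here $u_1$ and $u_2$ come from Lemma \ref{LemMult}, $\chi$ is a smooth density with compact support in $J^2$, and $\eta > 0$ is small enough to preserve positivity. The new coefficients can be generated as a function with finite range of an i.i.d. sequence. They are thus stationary and finitely dependent. Both models satisfy (H1), since $\Vert A_t \Vert_1 \leq 2/3$.

The added term integrates to zero in $v$. So the distribution of $a$ is unchanged, and so is that of $(X_{-1}, \ldots, X_m)$. By an integration by parts in $v$, and with the notation of Lemma \ref{LemMult}, the density of $(X_0, \ldots, X_{m+1})$ changes by
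\begin{equation*}
\eta\, \big( x_m U_1(x) + x_{m-1} U_2(x) \big) \int \chi(v)\, f'(x_{m+1} - v_1 x_m - v_2 x_{m-1})\, \mathrm{d}v = 0.
\end{equation*}
A window of $k$ consecutive times cannot contain both ends of a segment. Given the types, $(X_1, \ldots, X_k)$ has therefore the same distribution in the two models. However, the mean of $v_1$ changes by $-\eta \int u_1 \neq 0$. The word has positive probability, so $\theta_1$ changes. \qed

\subsection{Proof of Theorem \ref{ThmRat}, upper bound}

Here the constants only depend on $p$ and $\lambda$. In $\cC_n(\lambda)$, we have $\lambda^{-1} \leq \sigma^2 \leq \lambda$, and $\Vert a_t \Vert \leq \lambda$ because $a_t^T \Phi_{t-1}$ has variance at most $\lambda$. Ergodicity is not available. We remove the weight attached to the beginning of a spell by inclusion-exclusion over its possible beginnings, a device close to the regeneration scheme of \citet{AN78}.

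Let $J \geq 1$ be such that $L = 2pJ \leq n/2$. Define the blocks $\cB_j = \{-2pj, \ldots, -2pj+p-1\}$ for $1 \leq j \leq J$, and let $\cB_I = \bigcup_{j \in I} \cB_j$. For $L < t \leq n$ and $S \subset \{-L, \ldots, 0\}$, let $\Sigma_t(S)$ be the covariance matrix of $X_{t+S} = (X_{t+i})_{i \in S}$. Set $D_t(S) = (\det \Sigma_t(S))^{-1/2}$, with $D_t(\varnothing) = 1$, and $\zeta = -\lambda^{-p/2}$.

\begin{prop}
\label{PropIE}
The sum $Z_t = \sum_{I \subset \{1, \ldots, J\}} \zeta^{\vert I \vert} D_t(\cB_I)$ satisfies $0 \leq Z_t \leq 2\, \de^{-cJ}$.
\end{prop}

\begin{proof}
The precision matrix of the sample vanishes at distance greater than $p$ from the diagonal. Given all the observations outside the shifted blocks, the vectors $X_{t+\cB_j}$ are thus independent. Their conditional distributions are $\cN(\mu_j, P_j^{-1})$, where $P_j$ has its eigenvalues in $[\lambda^{-1}, \lambda]$. Now $D_t(\cB_I)$ is $(2\pi)^{p \vert I \vert/2}$ times the density of $X_{t+\cB_I}$ at $0$. Hence
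\begin{equation*}
D_t(\cB_I) = \dE \Big[ \prod_{j \in I} W_j \Big], \qquad W_j = (\det P_j)^{1/2} \exp(-\mu_j^T P_j\, \mu_j/2).
\end{equation*}
It follows that $Z_t = \dE[\prod_j (1 - \vert \zeta \vert W_j)]$, where $\lambda^{-p} \de^{-\lambda \Vert \mu_j \Vert^2/2} \leq \vert \zeta \vert W_j \leq 1$.

The vector $(\mu_1, \ldots, \mu_J)$ is centered Gaussian with covariance at most $\lambda$ times the identity, so $\dE[\exp(\sum_j \Vert \mu_j \Vert^2/(4\lambda))] \leq 2^{pJ/2}$. Outside an event of probability at most $(\sqrt{2}/\de)^{pJ}$, we thus have $\sum_j \Vert \mu_j \Vert^2 \leq 4 \lambda p J$. At least half of the blocks then satisfy $\Vert \mu_j \Vert^2 \leq 8 \lambda p$, and the product is at most $(1 - \lambda^{-p} \de^{-4 \lambda^2 p})^{J/2}$.
\end{proof}

For $u \in \dR^S$, let $q(u) = 1$ or $q(u) = u_i u_j$. Let $T(S,q)$ be the average over $L < t \leq n$ of
\begin{equation*}
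(2\pi)^{-\vert S \vert/2} \int q(u)\, \de^{-u^T \Sigma_t(S) u/2}\, \mathrm{d}u,
\end{equation*}
an integral which equals $D_t(S)$ in the first case and $D_t(S)\, (\Sigma_t(S)^{-1})_{ij}$ in the second. With $R^2 = (\ln n)/2$, we estimate $T(S,q)$ by
\begin{equation*}
\wh{T}(S,q) = \frac{1}{n-L} \sum_{t=L+1}^{n} (2\pi)^{-\vert S \vert/2} \int_{\Vert u \Vert \leq R} q(u) \cos(u^T X_{t+S})\, \mathrm{d}u.
\end{equation*}

\begin{prop}
\label{PropFou}
We have $\dE \vert \wh{T}(S,q) - T(S,q) \vert \leq C^J n^{-1/(8\lambda)}$.
\end{prop}

\begin{proof}
The bias comes from the region $\Vert u \Vert > R$, where $u^T \Sigma_t(S) u/2 \geq (R^2 + \Vert u \Vert^2)/(4\lambda)$. It is at most $\de^{-R^2/(4\lambda)} (2\lambda)^{\vert S \vert/2} (1 + 2 \lambda \vert S \vert) \leq C^J n^{-1/(8\lambda)}$. Since $\ind_{\{\Vert u \Vert \leq R\}} \leq \de^{(R^2 - \Vert u \Vert^2)/2}$, each term of the sum has a gradient of norm at most $R(1+R^2)\, n^{1/4}$. Each observation enters at most $L+1$ terms. By the Gaussian Poincar\'e inequality, the variance is at most $\lambda (L+1) R^2 (1+R^2)^2 \sqrt{n}/(n-L) \leq C J n^{-1/4}$.
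\end{proof}

For $I \neq \varnothing$, let $S_I = \cB_I \cup \{ \max \cB_I + 1, \ldots, 0 \}$ and $\nu_I = \vert S_I \setminus \cB_I \vert$. Each added observation follows $p$ consecutive ones of the set, so its conditional variance given the earlier elements is $\sigma^2$. Thus $D_t(S_I) = \sigma^{-\nu_I} D_t(\cB_I)$. Since $S_I$ contains $\{-p, \ldots, 0\}$, we also have $(\Sigma_t(S_I)^{-1})_{0,-k} = -a_{k,t}/\sigma^2$ for $1 \leq k \leq p$. Consequently
\begin{equation}
\label{Exact}
\sum_{I \neq \varnothing} \zeta^{\vert I \vert}\, \sigma^{\nu_I+2}\, T(S_I, u_0 u_{-k}) = \frac{1}{n-L} \sum_{t=L+1}^{n} a_{k,t}\, (1-Z_t).
\end{equation}
In the same way, $\sigma = T(\{-p, \ldots, -1\}, 1)/T(\{-p, \ldots, 0\}, 1)$, and the denominator is at least $\lambda^{-(p+1)/2}$. Let $\wh{\sigma}$ be the empirical version of this ratio, with the denominator raised to that bound if necessary and the result projected on $[\lambda^{-1/2}, \lambda^{1/2}]$. Then $\dE \vert \wh{\sigma} - \sigma \vert \leq C^J n^{-1/(8\lambda)}$.

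Define the $k$-th coordinate of $\wh{a}_n$ by putting $\wh{\sigma}$ and $\wh{T}$ in the left-hand side of \eqref{Exact}. There are fewer than $2^J$ terms, with $\nu_I \leq L$ and $\vert T \vert \leq C^J$. Propositions \ref{PropIE} and \ref{PropFou} give
\begin{equation*}
\dE \Vert \wh{a}_n - \bar{a}_n \Vert \leq C^J n^{-1/(8\lambda)} + C \de^{-cJ} + CJ/n.
\end{equation*}
It suffices to take $J = \lceil \delta \ln n \rceil$ with $\delta > 0$ small. \qed

\subsection{Proof of Theorem \ref{ThmRat}, lower bound}

We use two priors obtained from a signed measure, as in the moment matching method of \citet{LNS99}. The ingredient specific to our problem is Lemma \ref{LemSmall}.

Let $\sigma = 1$ and let the initial observations be i.i.d. $\cN(0,1)$. Fix $0 < r \leq 1/(320\, \de)$ such that $(1 \pm 4r)^{-2} \in [\lambda^{-1}, \lambda]$. If $a_{1,t}, a_{2,t} \in [0, 2r]$ and the other coefficients vanish, the map from the observations to the innovations is within $4r$ of the identity in operator norm. The distribution of the sample is then in $\cC_n(\lambda)$.

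Divide $\{1, \ldots, n\}$ into $\lfloor n/\ell \rfloor$ blocks of length $\ell = 3K+3$, parametrized as in Appendix \ref{SecAppLow}, and set the remaining coefficients to zero. The blocks are independent. Let $\mu = \mu_+ - \mu_-$ be the Jordan decomposition of the measure of Lemma \ref{LemMeas}. Its two parts have the same mass $M_0 \leq C^K$. Take
\begin{equation*}
K = \lfloor c_0 \ln n \rfloor \qquad \text{and} \qquad \delta = \frac{(9/8)^{K/2}}{20 \sqrt{n}},
\end{equation*}
with $c_0 > 0$ so small that $\delta M_0 \leq 1/2$ for large $n$. Under the prior $\pm$, the coefficients of each block are drawn independently from the probability measure equal to $\delta \mu_{\pm}$ plus a mass $1 - \delta M_0$ at zero.

The resulting densities $q_{\pm}$ of a block, relative to the standard Gaussian measure, are at least $1/2$. By Lemma \ref{LemMeas}, their $\chi^2$ divergence is at most
\begin{equation*}
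2\, \Vert q_+ - q_- \Vert_{L^2}^2 \leq 8\, \delta^2 (8/9)^K = \frac{1}{50\, n}.
\end{equation*}
The Kullback--Leibler divergence between the two distributions of the sample is thus at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

On the other hand, the prior means of the first coordinate of $\bar{a}_n$ differ by $d_n = \delta \lfloor n/\ell \rfloor/n$, and $d_n \geq n^{-1/2+c}$ for large $n$. Its prior variances are at most $\ell/n = o(d_n^2)$. So it lies within $d_n/4$ of its mean with probability at least $9/10$. Suppose that an estimator had an error smaller than $d_n/4$ with probability at least $2/3$ under both priors. Comparing it with the midpoint of the two means would give a test whose error probabilities add up to at most $2(1/3 + 1/10) < 9/10$, which is impossible. The minimax risk is therefore at least $d_n/12$. \qed

\subsection{Proof of Theorem \ref{ThmCor}}

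For $x \in \dR^N$, let $\phi_t^T = (x_t, \ldots, x_{t-p+1})$, with $x_t = 0$ for $t \leq 0$. Define
\begin{equation*}
r_N(x) = (x_t - \theta^T \phi_{t-1})_{2 \leq t \leq N} \qquad \text{and} \qquad K_N(x) = \big( \phi_{s-1}^T\, \Gamma(s-t)\, \phi_{t-1} \big)_{2 \leq s,t \leq N}.
\end{equation*}
The matrix $K_N(x)$ only depends on $x_1, \ldots, x_{N-1}$, and it is positive definite when no coordinate vanishes. Let $\varphi_K$ denote the $\cN(0,K)$ density and let $\veps = (\veps_2, \ldots, \veps_N)^T$. The density of $(X_1^0, \ldots, X_N^0)$ is
\begin{equation*}
f(x_1)\, \dE \Big[ \prod_{t=2}^{N} f(x_t - A_t^T \phi_{t-1}) \Big] = f(x_1)\, G_N(x), \qquad G_N(x) = \dE[\varphi_{K_N(x)}(r_N(x) - \veps)].
\end{equation*}
The two models have the same $K_N$ for all $N$ if and only if the polynomial $\sum_{i,j} \Delta_{ij}(k)\, y_{k-i}\, y_{-j}$ vanishes for every $k \geq 0$. Collecting monomials, and recalling that $\Delta(0)$ is symmetric, we see that this is (i) and (ii). Sufficiency now follows from Theorem \ref{ThmId}.

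Conversely, suppose that the two distributions of $(X_t)$ agree. By Theorems \ref{ThmId} and \ref{ThmCvg}, so do those of $(X_t^0)$, the noises and the vectors $\theta$. The function $G_N$ is analytic on each open orthant. Indeed, for complex $x$ near a point of the orthant, $K_N(x)^{-1}$ has a positive definite real part, and the integrand is bounded uniformly in $\veps$. The two functions $G_N$ agree when $\vert x_1 \vert$ is small, hence on every open orthant. Since $u^{N-1} G_N(ux) \to \varphi_{K_N(x)}(r_N(x))$ as $u \to +\infty$, this limit is also common to the two models.

We show by induction that $K_N$ is common. For $N=2$, it is the variance of the limit seen as a density in $x_2$. Let $N \geq 3$, suppose that $K = K_{N-1}$ is common, and write $r = r_{N-1} = (r_{(t)})_{2 \leq t < N}$. Let $\varkappa$ be the last column of $K_N$ without its diagonal entry. As a function of $x_N$, the limit is proportional to the Gaussian density with mean $\theta^T \phi_{N-1} + \varkappa^T K^{-1} r$ and variance $(K_N)_{NN} - \varkappa^T K^{-1} \varkappa$. It is thus enough to prove that the difference $d$ of the two vectors $\varkappa$ is zero. We know that
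\begin{equation}
\label{Syz}
d^T K^{-1} r = 0, \qquad \text{where} \qquad d_s = \phi_{N-1}^T\, \Delta(N-s)\, \phi_{s-1}, \quad 2 \leq s < N.
\end{equation}
Moreover, $d=0$ when $x_1=0$. This is clear for $d_2$, and for $s \geq 3$ it is the induction hypothesis applied to the shifted sequence $(x_2, x_3, \ldots)$.

We claim that $d_s$ only depends on $x_1, \ldots, x_{s-1}$. Assume this for the indices smaller than $s$, and let $d_s^+$ be the sum of the monomials of $d_s$ which contain a variable of index at least $s$. Fix $x$ with nonzero coordinates, multiply $x_1, \ldots, x_{s-1}$ by $\delta$, and let $\delta \downarrow 0$. Let $H$ be the diagonal matrix of the $\Vert \phi_{t-1} \Vert$, $2 \leq t < N$, at this moving point. For $t<s$, $H_{tt}$ is proportional to $\delta$, $r_{(t)} = O(\delta)$ and $d_t = O(\delta^2)$. For $t>s$, $H_{tt} \geq \vert x_{t-1} \vert$, $r_{(t)} = O(1)$ and $d_t \to 0$. Finally, $d_s = \delta\, d_s^+(x) + O(\delta^2)$. Therefore
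\begin{equation*}
\delta H^{-1} r \longrightarrow \frac{x_s}{\Vert \phi_{s-1} \Vert}\, e_s \qquad \text{and} \qquad H^{-1} d \longrightarrow \frac{d_s^+(x)}{\Vert \phi_{s-1} \Vert}\, e_s,
\end{equation*}
where $e_s$ is the basis vector of index $s$ and the limits are evaluated at the original $x$. The eigenvalues of $H^{-1} K H^{-1}$ stay between the extreme eigenvalues of the covariance matrix of $(A_2, \ldots, A_{N-1})$. Multiplying \eqref{Syz} by $\delta$ and passing to the limit, we get $d_s^+(x) = 0$. This proves the claim.

Now let $v = K^{-1} d$, and suppose that $v_t = 0$ for all $t > j$, which is vacuous for $j = N-1$. Then $(v_2, \ldots, v_j)^T = K_j^{-1} (d_2, \ldots, d_j)^T$ only depends on $x_1, \ldots, x_{j-1}$. In the identity $\sum_{t \leq j} v_t\, r_{(t)} = 0$, the coefficient of $x_j$ is thus $v_j$, so $v_j = 0$. By descending induction $v=0$, and hence $d=0$. \qed

\appendix

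\section{A perturbation invisible in a window}

Let $J = (0,1/3)$, $m \geq 1$ and $a = (a_0, \ldots, a_m) \in J^{m+1}$. Let $g(x;a)$ be the density of $(X_0, \ldots, X_m)$ when $X_0 \sim \cN(0, 1+a_0^2)$ and $X_j = a_j X_{j-1} + \veps_j$, with standard Gaussian noise.

\begin{lem}
\label{LemMult}
There are smooth functions $u_1, u_2$ with compact support in $J^{m+1}$ such that $\int u_1 > 0$ and such that the functions $U_i(x) = \int u_i(a)\, g(x;a)\, \mathrm{d}a$ satisfy $x_m U_1 + x_{m-1} U_2 = 0$.
\end{lem}

\begin{proof}
Let $\cR$ be the set of polynomials $P(x)$ such that $Pg = Dg$ for some differential operator $D$ in $a$, whose coefficients are smooth on $J^{m+1}$ and do not depend on $x$. It is closed under products, since $P_1 P_2\, g = D_2(P_1 g) = D_2 D_1 g$. It contains $1$ and $x_0^2$, because
\begin{equation*}
x_0^2\, g = \frac{(1+a_0^2)^2}{a_0}\, \partial_{a_0} g + (1+a_0^2)\, g.
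\end{equation*}
Suppose that $P$ and $P x_j^2$ are in $\cR$, with $j<m$. The identity
\begin{equation*}
P x_j x_{j+1}\, g = \partial_{a_{j+1}} (Pg) + a_{j+1}\, P x_j^2\, g
\end{equation*}
shows that $P x_j x_{j+1} \in \cR$. Then $P' = P^2 x_j^2$ and $P' x_{j+1}^2 = (P x_j x_{j+1})^2$ are in $\cR$. By induction, there are a nonnegative monomial $P$ and operators $D_1, D_2$ such that $D_1 g = P x_{m-1}^2\, g$ and $D_2 g = -P x_{m-1} x_m\, g$.

Let $\psi$ be a smooth density with compact support in $J^{m+1}$, and let $u_i = D_i^* \psi$, where $D_i^*$ is the formal adjoint. With $G = \int \psi g\, \mathrm{d}a > 0$, we get $U_1 = P x_{m-1}^2 G$ and $U_2 = -P x_{m-1} x_m G$. Finally, $\int u_1\, \mathrm{d}a = \int U_1\, \mathrm{d}x > 0$.
\end{proof}

\section{A perturbation with exponentially small effect}
\label{SecAppLow}

Consider a block of $\ell = 3K+3$ times $0, \ldots, 3K+2$, where $K \geq 1$, with standard Gaussian noise. Its parameter $a$ consists of the $a_{k,t}$ with $k \in \{1,2\}$ and $t \geq k$. All the other coefficients are zero, so the block does not depend on the past. Its density relative to the standard Gaussian measure on $\dR^{\ell}$ is
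\begin{equation*}
\Lambda(a;x) = \prod_{t} \exp(x_t m_t - m_t^2/2), \qquad m_t = a_{1,t}\, x_{t-1} + a_{2,t}\, x_{t-2}.
\end{equation*}
The $L^2$ norms below refer to this measure. Let $u_t = \partial/\partial a_{1,t}$ and $v_t = \partial/\partial a_{2,t}$. For a polynomial $D$ in these symbols, let $[D]$ be the function $x \mapsto D\Lambda(0;x)$. If $H_i$ denotes the Hermite polynomial, with $H_1(x) = x$ and $H_2(x) = x^2-1$, then
\begin{equation*}
[u_t^i\, v_t^j] = H_{i+j}(x_t)\, x_{t-1}^i\, x_{t-2}^j.
\end{equation*}
Moreover, $[DD'] = [D][D']$ whenever $D$ and $D'$ involve disjoint sets of time indices.

\begin{lem}
\label{LemSmall}
There is a polynomial $D$ with no constant term, with linear part $u_{3K+2}$, and such that $\Vert [D] \Vert_{L^2}^2 = (8/9)^K$. It has total degree at most $4K+2$ and degree at most $2$ in each symbol, and the absolute values of its coefficients add up to at most $C^K$.
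\end{lem}

\begin{proof}
Write $y_t = x_t^2$ and $z_t = y_t - 1$. Then
\begin{gather*}
[u_1^2] = y_0 z_1, \qquad [u_2^2] = y_1 z_2, \qquad [v_2^2] = y_0 z_2, \qquad [u_1 u_2 v_2] = y_0 y_1 z_2, \\
[u_3^2] = y_2 z_3, \qquad [u_2 u_3 v_3] = y_1 y_2 z_3, \qquad [u_1 v_2 u_3 v_3] = y_0 y_1 y_2 z_3.
\end{gather*}
We also have
\begin{equation*}
y_1 = y_1 y_2 - y_1 z_2, \quad y_0 y_1 = y_0 y_1 y_2 - y_0 y_1 z_2, \quad y_0 = y_0 y_1 - y_0 z_1, \quad y_0 y_2 = y_0 + y_0 z_2.
\end{equation*}
So every nonconstant square-free monomial $Y$ in $y_0, y_1, y_2$ can be written $Y' + [D']$, where $Y'$ is one of $y_2$, $y_1 y_2$ and $y_0 y_1 y_2$. In each case $Y' z_3 = [D'']$, and neither $D'$ nor $D''$ has a constant term. Hence $Y(1-y_3) = [D'-D''] - y_3 [D']$. For the constant monomial, $1-y_3 = [1] - y_3 [1]$. Expanding
\begin{equation*}
\Pi = (1 - y_1/3)\, (1 - y_2/3)\, (1 - y_3),
\end{equation*}
we obtain polynomials $T, G, T', G'$ of degree at most $4$ in the symbols of times $1,2,3$, such that
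\begin{equation*}
\Pi = [T] - y_3 [G] \qquad \text{and} \qquad y_0 \Pi = [T'] - y_3 [G'].
\end{equation*}
The constant term of $T$ is $1$ and that of $T'$ is $0$.

Let a superscript $(k)$ denote the shift of all indices by $3k$. Starting from $T_0 = 1$ and $G_0 = 0$, set
\begin{equation*}
T_{k+1} = T_k\, T^{(k)} - G_k\, T'^{(k)}, \qquad G_{k+1} = T_k\, G^{(k)} - G_k\, G'^{(k)}.
\end{equation*}
In each product, the two factors involve disjoint times. By induction, $T_k$ has constant term $1$ and $[T_k] - y_{3k} [G_k] = \Pi^{(0)} \cdots \Pi^{(k-1)}$. With $s = 3K$, take $D = u_{s+2}\, T_K - u_{s+1} v_{s+2}\, G_K$. Then
\begin{equation*}
[D] = x_{s+1} x_{s+2}\, ([T_K] - y_s [G_K]) = x_{s+1} x_{s+2}\, \Pi^{(0)} \cdots \Pi^{(K-1)}.
\end{equation*}
The factors are independent, and $\Vert \Pi \Vert_{L^2}^2 = \frac{2}{3} \cdot \frac{2}{3} \cdot 2 = \frac{8}{9}$. The bounds on the degrees and on the coefficients follow from the recursion.
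\end{proof}

\begin{lem}
\label{LemMeas}
Let $0 < r \leq 1/(320\, \de)$. There is a signed measure $\mu$, carried by finitely many points $a$ with coordinates in $[0,2r]$, such that
\begin{equation*}
\int \mathrm{d}\mu = 0, \qquad \int \sum_t a_{1,t}\, \mathrm{d}\mu(a) = 1, \qquad \Big\Vert \int \Lambda(a; \cdot)\, \mathrm{d}\mu(a) \Big\Vert_{L^2} \leq 2\, (8/9)^{K/2}.
\end{equation*}
Its total variation is at most $C^K$, where $C$ only depends on $r$.
\end{lem}

\begin{proof}
Let $r_0 = 1/40$. If $a$ is complex with coordinates of modulus at most $2 r_0$, then $\Vert (m_t) \Vert \leq \Vert x \Vert/10$ and $\vert \Lambda(a;x) \vert \leq \de^{\Vert x \Vert^2/8}$. This bound has $L^2$ norm $2^{\ell/4}$.

Take a monomial $\partial^{\alpha}$ of $D$, of degree $q$. Let $F(z)$ be the corresponding iterated forward difference of $\Lambda(\cdot\,;x)$ at $0$, with step $z$. It combines values of $\Lambda$ at points with coordinates in $\{0, z, 2z\}$, with total absolute weight $2^q$. The function $F$ is entire, and its Taylor coefficient of order $q$ is $[\partial^{\alpha}](x)$. By Cauchy's inequality, its coefficient of order $j$ is at most $2^q\, r_0^{-j}\, \de^{\Vert x \Vert^2/8}$ in modulus.

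For $M \geq q$, consider the nodes $ri/M$, $0 \leq i \leq M$. Let $\omega_i$ be the coefficient of $z^q$ in the $i$-th Lagrange polynomial. Then $\sum_i \omega_i\, (ri/M)^j = \ind_{\{j=q\}}$ for $0 \leq j \leq M$, and
\begin{equation*}
\sum_{i} \vert \omega_i \vert \leq r^{-q} \sum_i \frac{2^M M^M}{i!\, (M-i)!} \leq r^{-q} (4\de)^M.
\end{equation*}
Since $r/r_0 \leq 1/(8\de)$, it follows that
\begin{equation*}
\Big\Vert \sum_i \omega_i\, F(ri/M) - [\partial^{\alpha}] \Big\Vert_{L^2} \leq (2/r)^q\, 2^{\ell/4} (4\de)^M \sum_{j > M} (r/r_0)^j \leq (2/r)^q\, 2^{\ell/4 - M}.
\end{equation*}
The sum over $i$ is the integral of $\Lambda$ against a finitely supported signed measure, of total variation at most $(2/r)^q (4\de)^M$. Let $\mu$ be the combination of these measures with the coefficients of $D$. If $M$ is a large enough multiple of $K$, the total error is at most $(8/9)^{K/2}$. Together with Lemma \ref{LemSmall}, this gives the $L^2$ bound, and the total variation is at most $C^K$.

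If $\Lambda$ is replaced by an affine function $g$ of $a$, then $F$ has degree at most $1$ and there is no error. Thus $\int g\, \mathrm{d}\mu = Dg(0)$, which gives the two equalities.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Athreya and Ney(1978)]{AN78}
Athreya, K.~B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. \emph{Trans. Amer. Math. Soc.}, 245:493--501.

\bibitem[Athreya et~al.(2017)]{ASS17}
Athreya, K.~B., Saha, K. and Srivastava, R. (2017). AR(1) sequence with random coefficients: regenerative properties and its application. arXiv:1709.03753.

\bibitem[Boubacar Ma\"inassara et~al.(2026)]{BBR26}
Boubacar Ma\"inassara, Y., Bra, J.-A. and Rabehasaina, L. (2026). Asymptotic properties for weak Markov-switching AR$(p)$ models. arXiv:2611.18362.

\bibitem[Bougerol and Picard(1992)]{BP92}
Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. \emph{Ann. Probab.}, 20:1714--1730.

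\bibitem[Brandt(1986)]{Br86}
Brandt, A. (1986). The stochastic equation $Y_{n+1} = A_n Y_n + B_n$ with stationary coefficients. \emph{Adv. Appl. Probab.}, 18:211--220.

\bibitem[Chamberlain(2022)]{Ch22}
Chamberlain, G. (2022). Feedback in panel data models. \emph{J. Econometrics}, 226:4--20.

\bibitem[Graham and Powell(2012)]{GP12}
Graham, B.~S. and Powell, J.~L. (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica}, 80:2105--2152.

\bibitem[Karanasos et~al.(2026)]{KPMC26}
Karanasos, M., Paraskevopoulos, A.~G., Magdalinos, T. and Canepa, A. (2026). A unified theory for ARMA models with varying coefficients: one solution fits all. \emph{Econometric Theory}, 42:192--245.

\bibitem[Koubkov\'a(1995)]{Ko95}
Koubkov\'a, A. (1995). Two special models of AR$(n)$ processes with time-dependent random parameters. \emph{Kybernetika}, 31:347--357.

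\bibitem[Lee(2025)]{Lee25}
Lee, W. (2025). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

\bibitem[Lepski et~al.(1999)]{LNS99}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253.

\bibitem[Mies(2023)]{Mi23}
Mies, F. (2023). Functional estimation and change detection for nonstationary time series. \emph{J. Amer. Statist. Assoc.}, 118:1011--1022.

\bibitem[Moulines et~al.(2005)]{MPR05}
Moulines, E., Priouret, P. and Roueff, F. (2005). On recursive estimation for time varying autoregressive processes. \emph{Ann. Statist.}, 33:2610--2654.

\bibitem[Nicholls and Quinn(1982)]{NQ82}
Nicholls, D.~F. and Quinn, B.~G. (1982). \emph{Random Coefficient Autoregressive Models: An Introduction}. Lecture Notes in Statistics 11, Springer.

\bibitem[Pourahmadi(1986)]{Po86}
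Pourahmadi, M. (1986). On stationarity of the solution of a doubly stochastic model. \emph{J. Time Ser. Anal.}, 7:123--131.

\bibitem[Pro\"ia and Soltane(2018)]{PS18}
Pro\"ia, F. and Soltane, M. (2018). A test of correlation in the random coefficients of an autoregressive process. \emph{Math. Methods Statist.}, 27:119--144.

\bibitem[Pro\"ia and Soltane(2020)]{PS21}
Pro\"ia, F. and Soltane, M. (2020). Comments on the presence of serial correlation in the random coefficients of an autoregressive process. arXiv:2005.13951.

\bibitem[Tang and Yu(2026)]{TY26}
Tang, X. and Yu, P. (2026). Estimation of random-coefficient dynamic panel data models with a fixed $T$. arXiv:2608.23988.

\bibitem[Tj{\o}stheim(1986)]{Tj86}
Tj{\o}stheim, D. (1986). Some doubly stochastic time series models. \emph{J. Time Ser. Anal.}, 7:51--72.

\end{thebibliography}

\end{document}
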